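# Convergence rates of penalty/least-squares finite element methods for optimal design problems for the Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal design problems in which the control is the viscosity tensor of the Stokes system are considered. Their minimizing sequences may develop microstructure, and their relaxations are in general unknown. It is shown that direct penalization of the cost by a first-order least-squares functional nevertheless converges at an explicit rate. The assumptions are a Lipschitz domain, smooth data, a compact set of uniformly elliptic materials, and a cost that is locally Lipschitz in weak norms, such as velocity tracking. Every global minimizer of the discrete problem then gives a design that is optimal to within $C|\log h|^{-1/12}$. No inf-sup condition or regularization of the design is needed. An example with anisotropic materials shows that the logarithm cannot be removed. A second example, with linear elements, shows that using the least-squares functional as a constraint can give the wrong limit. The main tool bounds the range of length scales that a nearly optimal microstructure requires. It also gives rates for the approximation of $G$-closures and of quasiconvex envelopes of semiconcave integrands with quadratic growth.

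## 1 Introduction

Least-squares penalization of a state equation was introduced by Bedivan and Fix [4] for a problem of shape design. Bochev and Gunzburger [5] examined it for the Stokes equations controlled by a body force. They compared two methods. In one, the least-squares functional is added to the cost; in the other, its minimization replaces the constraint. They found that the first may lock, while the second is stable for all conforming spaces.

The situation is different when the control is the material itself. An optimal design need not exist [16], and minimizing sequences may oscillate on arbitrarily many length scales. The problem can be relaxed by homogenization [1]. This requires the $G$-closure, i.e., the set of effective tensors of all mixtures, which is known only in special cases [13]. Periodic mixtures are dense in it [17], but that theorem does not say how fine a grid is needed to reach a given accuracy.

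Existing error analyses rely on additional structure. Rates for one-dimensional design problems are proved in [8], and an explicit convex relaxation is used in [3]. A penalty method with perimeter regularization is studied in [11]. For nonconvex variational problems, rates are available when an optimal microstructure is known; see, e.g., [9, 18]. To our knowledge, no rate has been proved for general multidimensional design problems, $G$-closures, or quasiconvex envelopes.

We prove such rates. Under the assumptions of §3 and the approximation property (4.1), direct penalization approximates the optimal value and produces a design with error $O(|\log h|^{-1/12})$ (Theorem 4.2). For one problem in this class, every design on a dyadic grid has error at least $c|\log h|^{-9}$ (Theorem 6.1). The worst-case rate is therefore logarithmic, although we do not determine its exponent. Constraining by the least-squares functional, on the other hand, need not converge to the optimal value (Proposition 5.1). For design problems, the comparison made in [5] is thus reversed.

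Several ideas in the proofs come from elsewhere. The random shift in §2.1 is a transference device familiar from [6]. The smoothing in §2.2 is modeled on Krylov's analysis of piecewise constant controls [12], and its first step follows [2]. The lower bound combines Müller's use of dyadic averages for nearly diagonal gradients [14] with a staircase construction from communication complexity [7].

In §2, we prove the general result on oscillating fields. The design problem is set up in §3, and the two least-squares methods are analyzed in §§4 and 5. The lower bound is given in §6.

## 2 Minimization problems for oscillating fields

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $V$ be a finite-dimensional Euclidean space, and write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. In this section, integrals are over $\mathbb T$ unless otherwise indicated, and $\|\cdot\|$ is the $L^2$ norm.

For $k\in\mathbb R^d\setminus\{0\}$, let $P(k)$ be an orthogonal projection of $V$. We assume that $P$ is even, homogeneous of degree zero, and Lipschitz on the unit sphere, and that its ranges span $V$. With $P(0)=0$, we have
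$$|P(k)-P(k')|\le C|k-k'|/|k|\qquad\forall\,k\ne0,\ k'\in\mathbb R^d.\tag{2.1}$$
We also write $P$ for the corresponding Fourier multiplier on $L^2(\mathbb T;V)$. Its range $Z$ consists of fields with zero mean. Periodic gradients and divergence-free fields are the main examples. Let $Z_\Lambda$ be the set of fields in $Z$ of degree at most $\Lambda$, i.e., with spectrum in $\{|k|\le\Lambda\}$.

We consider integrands $W:V\to\mathbb R$ such that
$$0\le W(\xi)\le\langle\xi\rangle^2\qquad\text{and}\qquad W(\xi)-|\xi|^2\ \text{ is concave}.\tag{2.2}$$
Until §2.4, constants depend only on $d$, $V$, and $P$.

**Theorem 2.1** *Assume (2.2), and let $0<\delta\le1/2$ and $\lambda\ge1$. Let $w=w_\flat+z$, where $w_\flat$ is any trigonometric polynomial of degree at most $\lambda$ and $z\in Z$ has spectrum in $\{|k|>\lambda\}$. Then there exists $z'\in Z$ with spectrum in $\{\lambda<|k|\le\lambda\exp(C\delta^{-6})\}$ such that*
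$$\int W(w_\flat+z')+\delta\|z'\|^2\le\int W(w)+C\delta\,(1+\|w\|^2).\tag{2.3}$$

For the proof, set
$$F(\xi)=W(\xi)+\delta|\xi|^2,\qquad F_\Lambda(\xi)=\min_{z\in Z_\Lambda}\int F(\xi+z).$$
Then $0\le F_\Lambda\le F\le2\langle\xi\rangle^2$, and every minimizer satisfies $\delta\|z\|^2\le2\langle\xi\rangle^2$. The functions $F-2|\xi|^2$ and $F_\Lambda-2|\xi|^2$ are concave and have quadratic growth. Hence
$$|F(\xi)-F(\xi')|+|F_\Lambda(\xi)-F_\Lambda(\xi')|\le C(\langle\xi\rangle+\langle\xi'\rangle)|\xi-\xi'|.\tag{2.4}$$

### 2.1 Superposition of two scales

**Proposition 2.2** *Let $0<\gamma<1$ and $\lambda,\Lambda\ge1$, and let $w$ have degree at most $\lambda$. Then there exists $z\in Z$ with spectrum in $\{\lambda<|k|\le C_1\gamma^{-4}\lambda\Lambda\}$ such that*
$$\int F(w+z)\le\int F_\Lambda(w)+C\gamma\delta^{-1}(1+\|w\|^2).$$

*Proof:* Divide $\mathbb T$ into cubes of side $1/M$, where $M=\lceil\lambda/\gamma\rceil$, and let $\bar w$ be the piecewise average of $w$. The Poincaré and Bernstein inequalities give $\|w-\bar w\|\le C\gamma\|w\|$. On each cube, choose a minimizer $Y(x,\cdot)\in Z_\Lambda$ for $F_\Lambda(\bar w(x))$. In $L^2(\mathbb T\times\mathbb T)$,
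$$\|Y\|^2\le2\delta^{-1}(1+\|w\|^2).$$

Since $Y$ is piecewise constant in $x$, we have $\|Y(\cdot+t,\cdot)-Y\|^2\le CM|t|\,\|Y\|^2$. Set $R=M/\gamma^2$, average this inequality over $|t|\le1/R$, and use Parseval's identity. It follows that the Fourier truncation
$$Y_R(x,y)=\sum_{|j|\le R}\ \sum_{0<|k|\le\Lambda}c_{jk}e^{2\pi i(j\cdot x+k\cdot y)}$$
satisfies $\|Y-Y_R\|\le C\gamma\|Y\|$. Note that $P(k)c_{jk}=c_{jk}$.

Let $K=\lceil3R/\gamma\rceil$ and $z_t(x)=Y_R(x,Kx+t)$ for $t\in\mathbb T$. The frequencies $Kk+j$ are distinct and satisfy $\lambda<|Kk+j|\le2K\Lambda$. By (2.1), $\|z_t-Pz_t\|\le C\gamma\|Y\|$. Moreover, by (2.4),
$$\iint F(w+z_t)\,dx\,dt=\iint F(w(x)+Y_R(x,y))\,dx\,dy\le\int F_\Lambda(w)+C\gamma\delta^{-1}(1+\|w\|^2).$$
Choose $t$ for which the inner integral on the left does not exceed its average. Then $z=Pz_t$ has the required properties, again by (2.4). □

### 2.2 Approximate Jensen inequalities

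Rational directions are dense, so there is a basis $\{b_i\}$ of $V$ with $b_i\in\operatorname{ran}P(k_i)$ and $k_i\in\mathbb Z^d\setminus\{0\}$. We now fix
$$L=\lceil\delta^{-2}\rceil,\qquad N=\lceil\delta^{-4}\rceil,\qquad\Lambda=\max\{2^{L+1},\max_i|k_i|\},\qquad\Lambda_n=(C_1\delta^{-20}\Lambda)^n.$$
Then $\log\Lambda_N\le C\delta^{-6}$. The function
$$H=\frac1N\sum_{n=0}^{N-1}F_{\Lambda_n}$$
satisfies $F_{\Lambda_N}\le H\le F$.

For $z\in Z_\Lambda$, apply Proposition 2.2 to $\xi+z$ with $\gamma=\delta^5$. This gives
$$F_{\Lambda_{n+1}}(\xi)\le\int F_{\Lambda_n}(\xi+z)+C\delta^4(\langle\xi\rangle^2+\|z\|^2).$$
Averaging over $n$ and using $F_{\Lambda_0}-F_{\Lambda_N}\le2\langle\xi\rangle^2$, we obtain
$$\int H(\xi+z)\ge H(\xi)-C\delta^4(\langle\xi\rangle^2+\|z\|^2)\qquad\forall\,\xi\in V,\ z\in Z_\Lambda.\tag{2.5}$$

The error in (2.5) does not vanish with $z$, so it cannot be summed over an unlimited number of scales. The next result removes this defect.

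**Proposition 2.3** *There exists $G\in C^2(V)$ such that $|D^2G|\le C$, $|G-H|\le C\delta^2\langle\xi\rangle^2$, and*
$$\int G(\xi+z)\ge G(\xi)-C\delta\|z\|^2\qquad\forall\,\xi\in V,\ z\in Z_\Lambda.\tag{2.6}$$

*Proof: Step 1.* Fix $\xi$. Since $H-2|\cdot|^2$ is concave, there is $l\in V$ such that
$$E(\zeta)=H(\xi)+l\cdot\zeta+2|\zeta|^2-H(\xi+\zeta)$$
is convex and nonnegative, with $E(0)=0$. For $z=tb_i\cos(2\pi k_i\cdot y)$, (2.5) gives $\int E(z)\le C(t^2+\delta^4\langle\xi\rangle^2)$. As $E$ is nondecreasing along rays, $E(\pm tb_i/2)\le3\int E(z)$. Convexity then yields
$$|H(\xi+\zeta)-H(\xi)-l\cdot\zeta|\le C(|\zeta|^2+\delta^4\langle\xi\rangle^2)\qquad\forall\,\zeta\in V.\tag{2.7}$$

Let $\varphi_s$ be a standard even mollifier supported in the ball of radius $s$. Convolution with $\varphi_s$ reproduces affine functions. Therefore (2.7) shows that, at $s=\delta^2\langle\xi\rangle$,
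$$|H*\varphi_s-H|\le Cs^2,\qquad|\partial_s(H*\varphi_s)|\le Cs,\qquad|D^2_{\xi,s}(H*\varphi_s)|\le C.$$
By the chain rule, $\tilde H(\xi)=(H*\varphi_{\delta^2\langle\xi\rangle})(\xi)$ satisfies $|D^2\tilde H|\le C$ and $|\tilde H-H|\le C\delta^4\langle\xi\rangle^2$. In particular, (2.5) also holds for $\tilde H$.

*Step 2.* Let $H_s=\tilde H*\varphi_s$. For all $\xi$ and all $s>0$,
$$|H_s-\tilde H|\le Cs^2,\quad|\partial_sH_s|\le Cs,\quad|D^2_{\xi,s}H_s|\le C,\quad|D^4_\xi H_s|\le Cs^{-2}.\tag{2.8}$$
Fix $\xi$ and $z\in Z_\Lambda\setminus\{0\}$, and set $s=\delta\langle\xi\rangle$ and $\tau=\delta^3\langle\xi\rangle^2$. By averaging, (2.5) holds for $H_s$ at the point $\xi$. Define
$$\psi(\zeta)=\int H_s(\zeta+z)-H_s(\zeta).$$
We claim that
$$\psi(\xi)\ge-C\delta\|z\|^2.\tag{2.9}$$

If $\|z\|^2\ge\tau$, this follows from (2.5). Otherwise, choose an integer $n$ with $\tau\le n\|z\|^2\le2\tau$, and let $t_1,\dots,t_n$ be independent uniform random points of $\mathbb T$. The field $\sum_iz(\cdot+t_i)$ belongs to $Z_\Lambda$. Its value at any point is distributed as $S_n$, where $S_i$ denotes a sum of $i$ independent copies of $z(t_1)$. Taking expectations in (2.5) gives
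$$-C\delta^4\langle\xi\rangle^2\le\mathbb EH_s(\xi+S_n)-H_s(\xi)=\sum_{i=0}^{n-1}\mathbb E\psi(\xi+S_i).$$
Since $z$ has zero mean, (2.8) implies $|D^2\psi|\le Cs^{-2}\|z\|^2$. Also, $\mathbb ES_i=0$ and $\mathbb E|S_i|^2\le2\tau=2\delta s^2$. Each term of the sum is thus at most $\psi(\xi)+C\delta\|z\|^2$. Dividing by $n\ge\tau/\|z\|^2$ proves (2.9).

*Step 3.* Set $G(\xi)=H_{\delta\langle\xi\rangle}(\xi)$. The bounds on $D^2G$ and $G-H$ follow from (2.8) and Step 1. For all $\zeta$,
$$|\langle\xi+\zeta\rangle-\langle\xi\rangle|\le|\zeta|,\qquad0\le\langle\xi+\zeta\rangle-\langle\xi\rangle-\frac{\xi\cdot\zeta}{\langle\xi\rangle}\le\frac{|\zeta|^2}{2\langle\xi\rangle}.$$
Expanding in the smoothing radius about $s=\delta\langle\xi\rangle$ and using (2.8), we find
$$G(\xi+\zeta)=H_s(\xi+\zeta)+\delta\,\partial_sH_s(\xi)\frac{\xi\cdot\zeta}{\langle\xi\rangle}+O(\delta|\zeta|^2),$$
uniformly in $\xi$ and $\zeta$. Put $\zeta=z(y)$ and integrate. The linear term drops out, and (2.9) gives (2.6). □

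### 2.3 Summation over scales

**Proposition 2.4** *Let $w$ be as in Theorem 2.1. There exists $\lambda_0\in[\lambda,2^L\lambda]$ such that the truncation $w_0$ of $w$ to $\{|k|\le\lambda_0\}$ satisfies*
$$\int G(w_0)\le\int G(w)+C\delta\|w\|^2.$$

*Proof:* For $i\in\{0,\dots,L-1\}$ and $j\ge0$, put $\lambda_j=2^{i+jL}\lambda$ and
$$e_j^2=\sum_{n\ne0}\min\Big\{\frac{|n|}{\lambda_j},\frac{\lambda_j}{|n|}\Big\}|\hat w(n)|^2.$$
The sum of $e_j^2$ over all $i$ and $j$ is at most $4\|w\|^2$. Fix $i$ so that
$$\sum_je_j^2\le4\delta^2\|w\|^2.\tag{2.10}$$
Let $w_j$ be the truncation of $w$ to $\{|k|\le\lambda_j\}$, and let $d_j=w_{j+1}-w_j\in Z$. Then $\|\nabla w_j\|\le C\lambda_je_j$. As the spectrum of $d_j$ lies above $\lambda_j$,
$$\Big|\int DG(w_j)\cdot d_j\Big|\le C\lambda_j^{-1}\|\nabla w_j\|\,\|d_j\|\le Ce_j\|d_j\|.\tag{2.11}$$

For $x\in\mathbb T$, regard $d^x(y)=d_j(x+y/\lambda_j)$, $y\in[0,1)^d$, as an element of $L^2(\mathbb T;V)$. Let $\Pi$ be the orthogonal projection onto $Z_\Lambda$. We have $\int\|d^x\|^2dx=\|d_j\|^2$, and we claim that
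$$\int\|d^x-\Pi d^x\|^2dx\le Ce_j^2.\tag{2.12}$$
By Parseval's identity in $x$, the left side equals
$$\sum_{\lambda_j<|n|\le\lambda_{j+1}}\big\|(I-\Pi)(\hat w(n)e^{2\pi i\omega\cdot y})\big\|^2,\qquad\omega=n/\lambda_j.$$
Here $|\omega|\le\Lambda/2$ and $P(\omega)\hat w(n)=\hat w(n)$. The Fourier coefficients $c_k$ of $e^{2\pi i\omega\cdot y}$ on the unit cube satisfy
$$|c_k|=\prod_{l=1}^d\Big|\frac{\sin\pi(k_l-\omega_l)}{\pi(k_l-\omega_l)}\Big|,\qquad\text{so that}\qquad\sum_{|k-\omega|>t}|c_k|^2\le\frac Ct.$$
By (2.1), the term with index $n$ is at most
$$C|\hat w(n)|^2\sum_k|c_k|^2\min\Big\{1,\frac{|k-\omega|^2}{|\omega|^2}\Big\}\le\frac{C|\hat w(n)|^2}{|\omega|}.$$
This proves (2.12).

Now let $R(\xi,\zeta)=G(\xi+\zeta)-G(\xi)-DG(\xi)\cdot\zeta$. Since $|D^2G|\le C$,
$$|R(\xi,\zeta)-R(\xi',\zeta')|\le C(|\zeta|+|\zeta'|)(|\xi-\xi'|+|\zeta-\zeta'|).$$
Using translation invariance, then the bound on $\nabla w_j$ together with (2.12), and finally (2.6), we obtain
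$$\begin{aligned}\int R(w_j,d_j)&=\iint R\big(w_j(x+y/\lambda_j),d^x(y)\big)\,dy\,dx\\&\ge\iint R\big(w_j(x),\Pi d^x(y)\big)\,dy\,dx-Ce_j\|d_j\|\\&\ge-C\delta\|d_j\|^2-Ce_j\|d_j\|.\end{aligned}$$
By (2.11), the same lower bound holds for $\int G(w_{j+1})-\int G(w_j)$. Sum over $j$, and use (2.10), the orthogonality of the $d_j$, and the convergence $w_j\to w$ in $L^2$. □

*Proof of Theorem 2.1:* Since $F_{\Lambda_N}\le H\le F$, Propositions 2.3 and 2.4 give
$$\int F_{\Lambda_N}(w_0)\le\int F(w)+C\delta(1+\|w\|^2).$$
Apply Proposition 2.2 to $w_0$, with degrees $\lambda_0$ and $\Lambda_N$ and with $\gamma=\delta^5$. Call the resulting field $z''$. Then $z'=w_0-w_\flat+z''$ belongs to $Z$, has the required spectrum, and satisfies
$$\int F(w_\flat+z')\le\int W(w)+C\delta(1+\|w\|^2).$$
As $z'$ is orthogonal to $w_\flat$, (2.3) follows. □

### 2.4 Examples

#### 2.4.1 Quasiconvex envelopes

Let $QW(\xi)=\inf_{z\in Z}\int W(\xi+z)$. When $Z$ consists of gradients, this is the quasiconvex envelope of $W$.

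**Corollary 2.5** *Assume (2.2) and $W(\xi)\ge c|\xi|^2-1/c$ for some $c>0$. Then, for $\Lambda\ge2$,*
$$0\le\inf_{z\in Z_\Lambda}\int W(\xi+z)-QW(\xi)\le C(\log\Lambda)^{-1/6}\langle\xi\rangle^2,$$
*where $C$ depends on $W$ only through $c$.*

*Proof:* Near-minimizers for $QW(\xi)$ satisfy $\|z\|\le C\langle\xi\rangle$. For large $\Lambda$, apply Theorem 2.1 to $\xi+z$ with $\lambda=1$ and $\delta$ a suitable multiple of $(\log\Lambda)^{-1/6}$. For bounded $\Lambda$, use (2.2). □

#### 2.4.2 Effective tensors

From now on, $d\ge2$, and $\mathbb A$ is a nonempty compact set of linear maps of $\mathbb R^{d\times d}$ such that, for some $\alpha>0$,
$$a\xi:\xi\ge\alpha|\operatorname{sym}\xi|^2\qquad\forall\,a\in\mathbb A,\ \xi\in\mathbb R^{d\times d}.\tag{2.13}$$
A *design* is a measurable function with values in $\mathbb A$. We fix a continuous map $m:\mathbb A\to\mathbb R^r$, whose averages record, e.g., volume fractions or material cost.

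The following sampling observation will be used twice. Let $W=\min_{a\in\mathbb A}|\ell_a|^2$, where the affine maps $\ell_a$ depend continuously on $a$. A positive multiple of $W$ satisfies (2.2), and $W^{1/2}$ is Lipschitz. Let $w$ have Lipschitz constant $B$, and consider a partition into cells of diameter at most $h$. On each cell, let $a^h$ be a minimizer in the definition of $W(w(x))$ at one point $x$ of that cell. Then, pointwise,
$$|\ell_{a^h}(w)|\le W(w)^{1/2}+CBh.\tag{2.14}$$

The effective tensor of a design $a$ on $\mathbb T$ is given by $a^*\xi=\int a(\xi+\nabla\chi)$, where $\chi$ is periodic and $\nabla\cdot a(\xi+\nabla\chi)=0$. This includes linear elasticity with any number of phases.

**Corollary 2.6** *For every design $a$ on $\mathbb T$ and every partition into cells of diameter at most $h\le1/2$, there is a piecewise constant design $a^h$ such that*
$$|(a^h)^*-a^*|+\Big|\int m(a^h)-\int m(a)\Big|\le C|\log h|^{-1/12},$$
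*where $C$ depends only on $d$, $\mathbb A$, and $m$.*

*Proof:* We may assume that $h$ is small. For a basis $\{\xi_l\}$ of $\mathbb R^{d\times d}$, let $A_l=\xi_l+\nabla\chi_l$ and $\sigma_l=aA_l$. Set $w=((A_l,\sigma_l)_l,m(a))$ and
$$W\big((A_l,\sigma_l)_l,\theta\big)=\min_{b\in\mathbb A}\Big(\sum_l|\sigma_l-bA_l|^2+|\theta-m(b)|^2\Big).$$
Let $Z$ consist of the mean-zero fields whose $A_l$ components are gradients and whose $\sigma_l$ components are divergence free. Then $W(w)=0$, $\|w\|\le C$, and $w-\int w\in Z$.

Theorem 2.1 gives $w'\in w+Z$ with $\int W(w')\le C\delta$ and $\|w'\|\le C$. By Bernstein's inequality, its Lipschitz constant is at most $\exp(C\delta^{-6})$. This is at most $h^{-1/2}$ if $\delta$ is a suitable multiple of $|\log h|^{-1/6}$. By (2.14), there is $a^h$ with
$$\|\sigma_l'-a^hA_l'\|+\|\theta'-m(a^h)\|\le C\delta^{1/2}.$$
By (2.13) and Korn's inequality, the exact cell fields of $a^h$ are within $C\delta^{1/2}$ of $(A_l',\sigma_l')$ in $L^2$. Taking means completes the proof. □

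## 3 Design problems with Stokes equations constraints

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with boundary $\Gamma$. Let $f$ be Lipschitz on $\mathbb R^d$, and let $g\in C^2(\mathbb R^d)^d$ have zero flux through $\Gamma$. For a design $a$ on $\Omega$, the state $U(a)=(u,p,\sigma)$ solves
$$\sigma=a\nabla u-pI,\quad\nabla\cdot\sigma+f=0,\quad\nabla\cdot u=0\quad\text{in }\Omega,\qquad u=g\ \text{ on }\Gamma,\qquad\int_\Omega p=0.\tag{3.1}$$
Mixtures of Newtonian fluids correspond to $a\xi=2\nu\operatorname{sym}\xi$.

We denote the $L^2(\Omega)$ and $H^1(\Omega)$ norms by $\|\cdot\|_0$ and $\|\cdot\|_1$, and the norm of the dual of $H^1(\Omega)$ by $\|\cdot\|_*$. For $Y=(u,p,\sigma,\theta)$ with components in $L^2(\Omega)$, set
$$\|Y\|_w=\|u\|_0+\|p\|_*+\|\sigma\|_*+\|\theta\|_*.$$
The cost functional is assumed to satisfy
$$|\mathcal J(Y)-\mathcal J(Y')|\le C(1+\|Y\|_w+\|Y'\|_w)\,\|Y-Y'\|_w.\tag{3.2}$$
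This covers the tracking functional $\frac12\|u-\hat u\|_0^2$, as well as Lipschitz functions of mean stresses and volume fractions. The design problem is to approach
$$j^*=\inf_aj(a),\qquad j(a)=\mathcal J(U(a),m(a)).\tag{3.3}$$

Let $X=H_0^1(\Omega)^d\times L_0^2(\Omega)\times H(\operatorname{div};\Omega)^d$ and $U_g=(g,0,0)$. For $U\in U_g+X$, we use the first-order least-squares functional
$$\mathcal K(U;a)=\|\sigma-a\nabla u+pI\|_0^2+\|\nabla\cdot\sigma+f\|_0^2+\|\nabla\cdot u\|_0^2.$$
The difference $U-U(a)$ solves a Stokes system whose data are these three residuals. Thus (2.13), Korn's inequality, and the continuous inf-sup condition for the divergence give
$$c\|U-U(a)\|_X^2\le\mathcal K(U;a)\le C\|U-U(a)\|_X^2,\qquad\|U(a)\|_X\le C.\tag{3.4}$$
Here and below, constants may depend on the data of the problem, but not on the design.

## 4 Penalization by the least-squares functional

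Let $\mathbb A^h$ be the set of designs that are constant on the cells of a finite measurable partition of $\Omega$, each cell having diameter at most $h$. Let $X^h\subset X$ be any finite-dimensional subspace such that
$$\inf_{Y^h\in X^h}\|Y-Y^h\|_X\le Ch\|Y\|_{C^2(\bar\Omega)}\qquad\forall\,Y\in X\cap C^2(\bar\Omega).\tag{4.1}$$
On shape-regular meshes of a polyhedron, one may use continuous linear elements for all variables. The discrete problem is
$$\min_{a^h\in\mathbb A^h,\ U^h\in U_g+X^h}\mathcal J_\epsilon(U^h,a^h),\qquad\mathcal J_\epsilon(U,a)=\mathcal J(U,m(a))+\frac1\epsilon\mathcal K(U;a).\tag{4.2}$$

**Proposition 4.1** *Assume (2.13) and (4.1). There is $h_0>0$ such that, for $h\le h_0$ and every design $a$, there exist $a^h\in\mathbb A^h$ and $U^h\in U_g+X^h$ with*
$$\mathcal K(U^h;a^h)^{1/2}+\big\|(U^h,m(a^h))-(U(a),m(a))\big\|_w\le C|\log h|^{-1/12}.$$

*Proof:* After a change of scale, we may assume that $\bar\Omega\subset(0,1)^d$. Let $0<\delta\le1/2$, $U(a)=(u,p,\sigma)$, and $v=u-g$. We use §2 with
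$$W(A,p,\sigma,\theta)=\min_{b\in\mathbb A}\big(|\sigma-bA+pI|^2+|\operatorname{tr}A|^2+|\theta-m(b)|^2\big)$$
and with $P(k)$ the projection onto $\{(y\otimes k,q,\tau,\vartheta):\tau k=0\}$. These subspaces span the whole space because $d\ge2$.

*Step 1: a boundary layer with small energy.* Let $\zeta_t$ be a smooth cutoff with $0\le\zeta_t\le1$ and $|D^j\zeta_t|\le C_jt^{-j}$. We require $\zeta_t=0$ outside $\Omega$ and within distance $t$ of $\Gamma$, and $\zeta_t=1$ at points of $\Omega$ farther than $2t$ from $\Gamma$.

By Hardy's inequality, $|\sigma|^2+|v|^2/\operatorname{dist}(\cdot,\Gamma)^2$ has bounded integral over $\Omega$. Hence, for one of the values $t=2^{-i}\delta^2$, $1\le i\le\lceil1/\delta\rceil$, its integral over $\{t<\operatorname{dist}(\cdot,\Gamma)<2t\}$ is at most $C\delta$. Fix this $t$, and set $\zeta=\zeta_t$ and $\psi=\zeta_{t/2}$. Then $\psi\zeta=\zeta$, $\zeta\nabla\psi=0$, and $\|v\otimes\nabla\zeta\|_0^2\le C\delta$.

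Testing (3.1) with $(1-\zeta)v$ gives
$$\int_\Omega(1-\zeta)\,a\nabla v:\nabla v=\int_\Omega\sigma:(v\otimes\nabla\zeta)+\int_\Omega(1-\zeta)(f\cdot v-a\nabla g:\nabla v-p\,\nabla\cdot g).$$
The right side is at most $C\delta+Ct^{1/2}\le C\delta$. By (2.13) and Korn's inequality for $(1-\zeta)v$,
$$\|(1-\zeta)v\|_1+\|(1-\zeta)\nabla u\|_0\le C\delta^{1/2}.\tag{4.3}$$

*Step 2: reduction of the range of scales.* Extend $a$ to $\mathbb T$ by a fixed element of $\mathbb A$, and define
$$\tilde w=\big(\nabla(\zeta v)+\zeta\nabla g,\ \zeta p,\ \zeta\sigma,\ m(a)\big).$$
Its first component equals $\zeta\nabla u+v\otimes\nabla\zeta$, so $\int_{\mathbb T}W(\tilde w)\le C\delta$.

Let $\lambda=(\delta t^2)^{-1}$, and let the subscript $\flat$ denote truncation to $\{|k|\le\lambda\}$. Put $z=P(\tilde w-\tilde w_\flat)$. The curl of the first component of $\tilde w$ and the divergence of the third have $L^2$ norms at most $C/t$. Therefore $e=\tilde w_\flat+z-\tilde w$ has $L^2$ norm at most $C/(t\lambda)\le C\delta$.

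Theorem 2.1 provides a trigonometric polynomial
$$w^\circ=\tilde w_\flat+z'=(A^\circ,p^\circ,\sigma^\circ,\theta^\circ)$$
of degree at most $\exp(C\delta^{-6})$, with $\int_{\mathbb T}W(w^\circ)\le C\delta$ and $\|z'\|\le C$. Moreover,
$$w^\circ=\tilde w+(z'-z)+e,\qquad\|z'-z\|_{H^{-1}(\mathbb T)}\le C/\lambda=C\delta t^2.\tag{4.4}$$

Write the first component of $z'$ as $\nabla y$, with $y$ of zero mean, and put $v^\circ=(\zeta v)_\flat+y$. Then $\|v^\circ-\zeta v\|_0\le C/\lambda$ and $\nabla v^\circ=A^\circ-(\zeta\nabla g)_\flat$. Also, $\|\zeta\nabla g-(\zeta\nabla g)_\flat\|_0\le C/(t\lambda)$ and $\|(1-\zeta)\nabla g\|_0\le C\delta$. Consequently $u'=g+\psi v^\circ$ satisfies
$$\|\nabla u'-\psi A^\circ\|_0\le C\delta,\qquad\|u'-u\|_0\le C\delta^{1/2}.\tag{4.5}$$

*Step 3: restoring equilibrium.* Let $\tau$ and $e_\sigma$ be the third components of $z'-z$ and $e$. Since $\nabla\cdot\tau=0$, we have $\nabla\cdot(\psi\tau)=\tau\nabla\psi$. By (4.4), this has $H^{-1}(\Omega)$ norm at most $C\delta$, so it equals $\nabla\cdot\rho_1$ with $\|\rho_1\|_0\le C\delta$. Set $\rho=(1-\zeta)\sigma-\rho_1-\psi e_\sigma$. Then, using (4.3),
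$$\nabla\cdot(\psi\sigma^\circ)+f=-\nabla\cdot\rho,\qquad\|\rho+(1-\zeta)pI\|_0\le C\delta^{1/2}.\tag{4.6}$$
In particular, $\nabla\cdot\rho$ and its Lipschitz constant are bounded by $B=\exp(C\delta^{-6})$.

As $\Omega$ is Lipschitz, a smooth inward-pointing vector field $\beta$ gives diffeomorphisms $\Phi_s=\mathrm{id}+s\beta$ with the following property. For small $s$ and all $x\in\bar\Omega$, the ball of radius $2cs$ about $\Phi_s(x)$ lies in $\Omega$. The operators $Sq=(\varphi_{cs}*q)\circ\Phi_s$ are uniformly bounded on $L^2(\Omega)$, and $\|Sq\|_{C^2(\bar\Omega)}\le Cs^{-2-d/2}\|q\|_0$. Take $s=t/B$, enlarging $B$ if necessary, and define
$$q=S((1-\zeta)p),\qquad p'=\psi p^\circ+q,\qquad\sigma'=\psi\sigma^\circ+(S\rho)\operatorname{cof}D\Phi_s.$$
The Piola identity gives $\nabla\cdot((S\rho)\operatorname{cof}D\Phi_s)=(\det D\Phi_s)\,S(\nabla\cdot\rho)$. Hence (4.6) implies
$$\|\nabla\cdot\sigma'+f\|_0\le CsB\le C\delta,\qquad\|\sigma'-\psi\sigma^\circ+qI\|_0\le C\delta^{1/2}.\tag{4.7}$$

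The function $W$ depends on $p$ and $\sigma$ only through $\sigma+pI$. It does not increase when $(A,p,\sigma)$ is multiplied by a number in $[0,1]$. Since $W^{1/2}$ is Lipschitz, (4.5) and (4.7) yield
$$\int_\Omega W(\nabla u',p',\sigma',\theta^\circ)\le C\delta.\tag{4.8}$$

By (4.4), $\|\psi(w^\circ-\tilde w)\|_*\le C\delta$. A function that is bounded in $L^2$ and supported within distance $Ct$ of $\Gamma$ has $\|\cdot\|_*$ norm at most $Ct^{1/2}$, by the trace inequality. This applies to $(1-\zeta)p$, $(1-\zeta)\sigma$, $q$, and $(1-\psi)(\theta^\circ-m(a))$. With $U'=(u',p',\sigma')$, we conclude that
$$\|(U',\theta^\circ)-(U(a),m(a))\|_w\le C\delta^{1/2}.\tag{4.9}$$
In particular, the mean of $p'$ is $O(\delta^{1/2})$, and subtracting it from $p'$ preserves (4.8) and (4.9). Then $U'-U_g\in X$, and the $C^2$ norms of $U'-U_g$ and $\theta^\circ$ are at most $\exp(C\delta^{-6})$.

*Step 4: discretization.* Take $\delta$ to be a multiple of $|\log h|^{-1/6}$ for which the last bound is at most $h^{-1/2}$. Apply (2.14) to $(\nabla u',p',\sigma',\theta^\circ)$ to obtain $a^h$. By (4.7) and (4.8),
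$$\mathcal K(U';a^h)+\|\theta^\circ-m(a^h)\|_0^2\le C\delta.$$
By (4.1), there is $U^h\in U_g+X^h$ with $\|U^h-U'\|_X\le Ch^{1/2}$. The result now follows from (4.9). □

**Theorem 4.2** *In the setting of §3, assume (2.13), (3.2), and (4.1), and let $\epsilon=|\log h|^{-1/12}$. For sufficiently small $h$, (4.2) has a solution, and every global minimizer $(U^h,a^h)$ satisfies*
$$|\mathcal J_\epsilon(U^h,a^h)-j^*|+\big(j(a^h)-j^*\big)+\|U^h-U(a^h)\|_X\le C|\log h|^{-1/12}.$$

*Proof:* By (3.2) and (3.4), $\mathcal J(U,m(a))\ge j(a)-C\mathcal K^{1/2}-C\mathcal K$. For small $\epsilon$, Young's inequality then gives
$$\mathcal J_\epsilon(U,a)\ge j(a)-C\epsilon+\frac1{2\epsilon}\mathcal K(U;a).\tag{4.10}$$
Together with (3.4) and the compactness of $\mathbb A^h$, this proves existence.

For every design $a$, Proposition 4.1 and (3.2) show that the minimum in (4.2) is at most $j(a)+C\epsilon$. Hence it is at most $j^*+C\epsilon$. Comparing with (4.10) and using $j(a^h)\ge j^*$ bounds the first two terms and gives $\mathcal K(U^h;a^h)\le C\epsilon^2$. The third term is then bounded by (3.4). □

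**Remark 4.3** The quantity $j(a^h)$ is the cost of the computed design under the exact state equation. Locking does not occur because $\epsilon$ decreases slowly with $h$. The discrete problem is nonconvex, and we do not address the cost of finding a global minimizer.

## 5 The least-squares functional as a constraint

In the second method of [5], the discrete state $U^h(a^h)$ is the minimizer of $\mathcal K(\cdot\,;a^h)$ over $U_g+X^h$. One then computes
$$j^h=\min_{a^h\in\mathbb A^h}\mathcal J(U^h(a^h),m(a^h)).$$
By (3.4), the discrete state equation is uniformly stable. However, nothing forces its residual to be small. The resulting failure is related to the checkerboard effect for Galerkin methods [10].

Let $\Omega=(0,1)^2$ be divided into equal squares, each cut by a diagonal in the same direction. Let $X^h$ consist of continuous linear elements for all variables. With $R$ the rotation by a right angle, take
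$$\mathbb A=\{I,3I\},\quad m(\nu I)=\nu,\quad f=0,\quad g=Rx,\quad\mathcal J=\Big|\int_\Omega\sigma:R-4\Big|+\Big|\int_\Omega\theta-2\Big|.$$

**Proposition 5.1** *For this problem, $j^*>0$, whereas $0\le j^h\le Ch^{1/2}$.*

*Proof:* Let $\nu^h=1$ on the lower triangles and $\nu^h=3$ on the upper ones, and let $\bar U=(g,0,2R)$. Then $\mathcal J(\bar U,\nu^h)=0$. The derivative of $\mathcal K$ at $\bar U$ in the direction $(v,q,\tau)\in X^h$ is
$$2\int_\Omega(2-\nu^h)R:(\tau-\nu^h\nabla v).$$
The gradient of an interior hat function has zero integral over each of the two families of triangles, so the term in $v$ vanishes. Also, $2-\nu^h$ is orthogonal to every interior hat function, so the term in $\tau$ is bounded by $Ch^{1/2}\|\tau\|_0$. By (3.4), $\|U^h(\nu^hI)-\bar U\|_X\le Ch^{1/2}$. This gives the bound on $j^h$.

For an exact state with $v=u-g$, testing (3.1) with $v$ gives
$$\int_\Omega\sigma:R=2\int_\Omega\nu-\int_\Omega\nu|\nabla v|^2.$$
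Suppose that $j(\nu_iI)\to0$. Then $\int_\Omega\nu_i\to2$ and $\nabla v_i\to0$ in $L^2$, so $R\nabla\nu_i-\nabla p_i\to0$ in $H^{-1}$. Taking the curl, we find $\Delta\nu_i\to0$ in $H^{-2}$. Thus the $L^2$ distance from $\nu_i$ to the harmonic functions tends to zero. A subsequence therefore converges almost everywhere to a harmonic function with values in $\{1,3\}$ and mean $2$. This is impossible. □

## 6 The necessity of a logarithmic rate

Let $\Omega=(0,1)^2$, $(\nabla u)_{ij}=\partial_ju_i$, and
$$A(s,t)=\begin{pmatrix}1&t\\s&-1\end{pmatrix},\qquad\xi_0=A(\tfrac12,\tfrac12),\qquad\sigma_0=\tfrac12A(0,0).$$
Then $\sigma_0:A(s,t)=1$. The materials are indexed by the compact set
$$\Sigma=\{(s,t)\in[0,1]^2:st=0\}\cup\{(1,1)\}.$$
Define the symmetric positive definite tensor $a_{s,t}$ by
$$a_{s,t}\xi:\xi=(\sigma_0:\xi)^2+|\xi-(\sigma_0:\xi)A(s,t)|^2.$$
It satisfies $a_{s,t}A(s,t)=\sigma_0$, so it determines $(s,t)$. Let $\mathbb A=\{a_{s,t}:(s,t)\in\Sigma\}$ and $m(a_{s,t})=\phi(s,t)$, where
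$$\phi(s,t)=(s-t)_+^3+t^3-3st^2=(t-s)_+^3+s^3-3s^2t.$$
Note that $\phi(\frac12,\frac12)=-\frac14$. Finally, take
$$f=0,\qquad g=\xi_0x,\qquad\mathcal J=\Big|\int_\Omega\sigma:\xi_0-1\Big|+\Big|\int_\Omega\theta+\frac14\Big|.$$
All assumptions of §3 hold.

**Theorem 6.1** *For this problem, $j^*=0$. Every design that is constant on the dyadic squares of side $2^{-n}$, $n\ge1$, satisfies $j(a)\ge cn^{-9}$.*

*Proof: Step 1: the infimum.* Let $\eta=1/(2M)$ for an integer $M\ge1$, and start with a unit mass at $(\frac12,\frac12)$. Split the mass at $(r,r)$ between $(0,r)$ and $(r+\eta,r)$, preserving its barycenter. Split the latter mass in the same way between $(r+\eta,0)$ and $(r+\eta,r+\eta)$. After $M$ repetitions, we obtain a measure $\mu$ supported in $\Sigma$. The first splitting raises the mean of $\phi$ by at most $\eta^3$, and the second leaves it unchanged. Hence $|\int\phi\,d\mu+\frac14|\le M\eta^3$.

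Under the map $A$, each splitting is along a rank-one line. The standard lamination construction [15] therefore gives uniformly Lipschitz maps $u_i$, equal to $\xi_0x$ on $\Gamma$, whose gradient distributions converge weakly to the image of $\mu$. Define designs $a_i$ by choosing the nearest atom at each point. Then $\mathcal K((u_i,0,\sigma_0);a_i)\to0$. By (3.4), $\limsup j(a_i)\le M\eta^3$. Letting $M\to\infty$ gives $j^*=0$.

*Step 2: dyadic averages.* Let $a=a_{s(x),t(x)}$ be constant on the dyadic squares of side $2^{-n}$, and suppose that $\kappa=j(a)\le1$. Write $A=A(s(x),t(x))$. From (3.1) and $aA=\sigma_0$,
$$\int_\Omega a(\nabla u-A):(\nabla u-A)=\int_\Omega\sigma:\xi_0-1.$$
Thus $\|\nabla u-A\|_0^2\le C\kappa$. Let $(s_i,t_i)$ be the averages of $(s,t)$ on the dyadic squares of side $2^{-i}$. Since $\int_\Omega\nabla u=\xi_0$, the point $(s_0,t_0)$ is within $C\kappa^{1/2}$ of $(\frac12,\frac12)$.

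For a dyadic square $Q$, let $e_Q^2$ be the mean of $|\nabla u-A|^2$ over $Q$. We claim that the means of $t$ on two horizontally adjacent children of $Q$ differ by at most $Ce_Q^{2/3}$.

To see this, rescale $Q$ to $(0,2)^2$. Let $0\le\chi\le1$ be smooth and compactly supported in the left child, equal to one outside a boundary layer of width $\beta$, with $\|\nabla\chi\|_{L^2}\le C\beta^{-1/2}$. The function $\Psi(x)=\int_0^1\chi(x_1-r,x_2)\,dr$ is compactly supported in $Q$, and $\partial_1\Psi=\chi(x)-\chi(x_1-1,x_2)$. Integration by parts gives
$$\int_Q\partial_2u_1\,\partial_1\Psi=\int_Q(\partial_1u_1-1)\,\partial_2\Psi.$$
Hence $|\int_Qt\,\partial_1\Psi|\le Ce_Q\beta^{-1/2}$. As $0\le t\le1$, the two means differ by at most $C(\beta+e_Q\beta^{-1/2})$, and also by at most one. Optimizing in $\beta$ proves the claim.

The same bound holds for the means of $s$ on vertically adjacent children. Consequently, if $Q$ has side $2^{-i}$, the four values of $(s_{i+1},t_{i+1})$ on $Q$ are within $Ce_Q^{2/3}$ of four points
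$$(s_i\pm b_1,\ t_i\pm b_2)\in[0,1]^2,\tag{6.1}$$
with each pair of signs occurring once. By Jensen's inequality, the average of $e_Q^{2/3}$ over the squares of one generation is at most $C\kappa^{1/3}$.

*Step 3: a potential function.* For real $x$ and $b$, put $\iota=(|b|-|x|)_+$. Then
$$\tfrac12(|x+b|+|x-b|)-|x|=\iota,\qquad\tfrac12\big((x+b)_+^3+(x-b)_+^3\big)-x_+^3\ge\tfrac12\iota^3.$$
Let $\gamma=1/(8n)$ and
$$\Theta(s,t)=2\gamma^{-2}\phi(s,t)-|s-t|+s+t-2st.$$
Since $\gamma^{-2}\iota^3-\iota\ge-\gamma$, a symmetric splitting in either variable lowers the mean of $\Theta$ by at most $\gamma$. Its mean over the points (6.1) is therefore at least $\Theta(s_i,t_i)-2\gamma$. The Lipschitz constant of $\Theta$ on $[0,1]^2$ is at most $C\gamma^{-2}$. Summing over $n$ generations gives
$$\int_\Omega\Theta(s,t)\ge\Theta(\tfrac12,\tfrac12)-2n\gamma-Cn\gamma^{-2}\kappa^{1/3}.$$

On $\Sigma$, we have $|s-t|=s+t-2st$. The left side thus equals $2\gamma^{-2}\int_\Omega m(a)$, which is at most $2\gamma^{-2}(\kappa-\frac14)$. On the other hand, $\Theta(\frac12,\frac12)=-\frac12\gamma^{-2}+\frac12$. It follows that $\frac14\le Cn^3\kappa^{1/3}$, i.e., $\kappa\ge cn^{-9}$. □

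**Remark 6.2** Theorem 6.1 applies to every method that returns a design on the dyadic grid, however the state is computed. The example uses a continuum of anisotropic tensors that act on the full velocity gradient. We do not know whether an algebraic rate holds for finitely many isotropic fluids. The best exponent for the general class lies between $1/12$ and $9$.
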